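# Learnable, but Not from the Training Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization, flatness-seeking optimizers and Generalization-Aware Minimization (GAM) share a premise: the shape of the training loss indicates which solutions will generalize. We show that this premise can fail completely, even on a problem that is easy to learn. We construct a learning problem with bounded losses that are linear on a countably infinite simplex. A learner that sees $n$ individual examples has excess risk $\tilde O(n^{-1/2})$ under **every** data distribution. Yet for every $n$, any rule that sees only the training loss, exactly and at all parameter values, has worst-case excess risk 1, the largest possible. The hard distributions depend on $n$. Under a prior on them, the expected test loss given the training loss is nearly constant. In a second problem, the training loss of arbitrarily many examples improves the minimax risk of an auxiliary minibatch by at most logarithmic factors. Thus no principle for choosing parameters from the training loss alone can learn every learnable convex problem.

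## 1 Introduction

A training loss can have many minimizers whose test losses differ widely. Much of learning theory concerns how to choose among them. One may prefer small norm, large posterior volume, or flatness, as in Sharpness-Aware Minimization (SAM) (Foret et al., 2021). Each criterion can be evaluated from the training loss $\tilde L$ alone.

The paper *Generalization Aware Minimization* identifies the best criterion of this kind: put a prior on the test loss $L$ and minimize $\mathbb E[L\mid\tilde L]$. For quadratic losses under symmetry assumptions, it finds that this expectation is a rescaling of $\tilde L$. No other function of $\tilde L$ has smaller Bayes risk, so the proposal raises a question about the whole approach. *If a problem is learnable, can it be learned from its training loss?*

Here "learnable" has its standard distribution-free meaning (Vapnik, 1995; Shalev-Shwartz et al., 2010), and that is what makes the question hard. For a restricted family of distributions, one can hide the answer in the fluctuations between examples. When all distributions are allowed, an adversary can mix examples that carry conflicting answers, and the learner must still succeed. In binary classification and Euclidean stochastic convex optimization, the training loss is enough.

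We prove that in general it is not. The contributions are:

- **Separation:** We construct a problem with linear losses that is learnable at the rate $\tilde O(n^{-1/2})$ under all distributions. At each sample size, every rule based on the training loss has worst-case excess risk 1 (Theorem 1).
- **Auxiliary Data:** On a second problem, the minimax risk from $b$ visible examples together with the training loss of $n$ examples is $\tilde\Theta(b^{-1/2})$, whatever $n$ is (Theorem 2).
- **A Remedy:** On every problem, the losses of $k$ independent minibatches of equal size are at least as useful as $k$ examples, in the minimax sense (Proposition 3).

These are worst-case results about constructed, infinite-dimensional problems. They make no claim about typical neural networks.

## 2 Related Work

### 2.1 Flatness and Full-Batch Training

Dinh et al. (2017) and Wen et al. (2023) show that particular sharpness measures need not predict generalization. Schliserman et al. (2025) prove that flat minimizers and SAM can fail on smooth convex losses. Amir et al. (2021) show that full-batch first-order methods need $\Omega(\varepsilon^{-4})$ iterations to reach excess risk $\varepsilon$ in high-dimensional stochastic convex optimization. These results restrict either the criterion or the number of oracle calls. Our lower bound restricts neither.

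### 2.2 Learnability Beyond Uniform Convergence

The closest work is Shalev-Shwartz et al. (2010). They give learnable convex problems on which empirical risk minimization (ERM) fails, and they characterize learnability by the existence of a stable approximate ERM. Feldman (2016) and Burla & Livni (2026) obtain such failures in linear dimension. In all these examples a regularizer restores learning. Regularizers are also essentially universal for online convex learning (Srebro et al., 2011). Theorem 1 shows that the stable rule of Shalev-Shwartz et al. cannot always be a function of the empirical risk.

In multiclass classification, regularized ERM can fail because no proper learner exists (Daniely & Shalev-Shwartz, 2014; Asilis et al., 2024). Our problems do have proper learners.

Two ideas in the construction come from elsewhere. Matchings with a moving hole appear in the Markov chain analyzed by Jerrum & Sinclair (1989). The use of high girth to obtain locally tree-like subsets of a Hamming space was suggested by Arzhantseva et al. (2012).

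## 3 Learning from the Training Loss

### 3.1 Problem Setup and Notation

A *learning problem* consists of countable sets $\mathcal H$ of hypotheses and $\mathcal Z$ of examples, and a loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$. A parameter $\theta$ is a probability vector on $\mathcal H$, with the linear loss $\ell(\theta,z)=\sum_h\theta_h\ell(h,z)$. For independent examples $z_1,\dots,z_n$ from a distribution $\mathcal D$, the test and training losses are

$$L(\theta)=\mathbb E_{z\sim\mathcal D}\,\ell(\theta,z),\qquad \tilde L(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,z_i).$$

The *excess risk* of an output $\hat\theta$ is $\mathbb E L(\hat\theta)-\inf_\theta L(\theta)$.

A *learner* sees the examples. A *landscape rule* sees only $n$ and the entire function $\tilde L$. Both know the problem, may be randomized, and have unlimited computation.

We call $G=1-\ell$ the *gain*, write $C$ for universal constants that may change from line to line, and set

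$$r(m)=\frac{\log^{3/2}(m+2)}{\sqrt{m+1}}.$$

### 3.2 The Expected Test Loss Can Be Uninformative on an Easy Problem

**Theorem 1.** *There is a learning problem $\mathcal P$ with the following properties.*

*(a) For every $m\ge0$, some learner that sees $m$ examples has excess risk at most $Cr(m)$ under every distribution.*

*(b) For every $n\ge1$ and $\varepsilon>0$, there is a prior on finitely many distributions, each with $\min_\theta L(\theta)=0$, under which*

$$\mathbb E\Big[\min_\theta\ \mathbb E[L(\theta)\mid\tilde L]\Big]\ge1-\varepsilon .$$

*Hence every landscape rule has excess risk at least $1-\varepsilon$ under one of these distributions.*

*(c) Given also positive integers $q$ and $t$, the prior can be chosen so that the last conclusion holds even if the rule may query $L$ at $q$ adaptively chosen points, with answers rounded to the nearest multiple of $2^{-t}$.*

The proof is in Appendix A. The problem $\mathcal P$ is a disjoint union of finite problems $\mathcal P_s$, $s\ge2$, which we now define.

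**The graph.** Let $K=s^3$ and $g=K^4$. A *label* is a nonempty subset of $[K]=\{1,\dots,K\}$ with at most $s$ elements. Take a bipartite graph with no cycle shorter than $g$, whose two sides we call *slots* and *sites*. Each site carries a label, and each slot is adjacent to exactly one site of each label. Each site $w$ also has a prescribed load $\lambda(w)\in\{s-1,s\}$. Lemma 4 supplies the graph and the loads.

**Hypotheses.** A hypothesis is a set $h$ of edges such that, for some vertex $v$ called its *defect*,

$$\deg_h(u)=1-\mathbf 1[u=v]\ \text{ for all slots }u,\qquad \deg_h(w)=\lambda(w)+\mathbf 1[w=v]\ \text{ for all sites }w. \tag{1}$$

If $v$ is a slot, we call $h$ a *state* and $v$ its *hole*. Let $h(u)$ be the label of the site that $h$ joins to the slot $u$. At a hole, let $h(u)=[K]$.

**Examples and gain.** An example is a pair $z=(x,a)$ of a state $x$ and an element $a\in[K]$. Let $z(u)=\{a\}$ at the hole of $x$, and $z(u)=x(u)$ at the other slots. The gain is

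$$G(h,z)=\prod_{u}\frac{|h(u)\cap z(u)|}{|z(u)|}. \tag{2}$$

This is the fraction of the box $\prod_u z(u)$ covered by the box $\prod_u h(u)$.

**Why the training loss fails.** Fix a state $x$ and draw $a$ uniformly. Since (2) is a product, averaging over a sample of at most $s$ distinct elements has exactly the effect of filling the hole with the set of those elements. This overloads one site. At least $s$ slots are now joined to that site, and any of them could have been the hole. Only a hypothesis with the correct hole can generalize.

### 3.3 The Training Loss May Add Almost Nothing to an Auxiliary Minibatch

GAM tunes its perturbations on one auxiliary minibatch. To cover such methods, we let the rule see $b$ individual examples as well as $\tilde L$. These examples may be fresh, or taken from the training set at positions chosen independently of the data.

**Theorem 2.** *There is a learning problem $\mathcal P^+$ that satisfies Theorem 1(a) and has the following property. For all $n\ge1$ and $b\ge0$, every rule that sees the training loss of $n$ examples and $b$ individual examples has excess risk at least*

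$$\frac{1}{6\sqrt{b+1}}$$

*under some distribution, which may depend on $n$, $b$ and the rule.*

The proof is in Appendix B. Discarding the training loss and using only the $b$ examples already gives $Cr(b)$, so the bound is tight up to logarithmic factors.

By contrast, keeping many minibatch losses separate always works.

**Proposition 3.** *In any learning problem, suppose that a learner with $k$ examples has excess risk at most $\varepsilon$ under every distribution. Then, for every $n$, some rule has the same guarantee while seeing only the training losses of $k$ independent batches of size $n$.*

Appendix C gives the short proof. The case $n=1$ shows that Theorem 1(a) needs nothing from an example beyond its loss function.

### 3.4 An Algorithm That Learns from Individual Examples

Two hypotheses of $\mathcal P_s$ differ along a path and possibly some cycles. Cycles are long, and the gain decays with distance. The hypotheses that matter for an example therefore form a tree, unless the target accuracy is extremely fine.

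If $|h\triangle h'|<g$, the symmetric difference $h\triangle h'$ is a path starting at the defect of $h$ (Lemma 6). Toggling its edges in order gives a sequence of hypotheses from $h$ to $h'$. We call this sequence the *segment* $[h,h']$.

---

**Algorithm 1** Learning $\mathcal P_s$

**Require:** three blocks of $m\ge1$ examples each

1. Set $R=2\lceil K\log(Km)\rceil$.
2. If $5R<g$, take as candidates the states in block 1 and all hypotheses on segments $[x,x']$, where $x$ is a state from block 1, $x'$ is a state from block 2, and $|x\triangle x'|\le2R$.
3. If $5R\ge g$, take as candidates all hypotheses $h$ with $|h\triangle x|\le R$ for some state $x$ in block 1.
4. Return the candidate with the largest average gain on block 3.

---

In step 2, a nearly optimal hypothesis lies between two sampled states with high probability. Along a segment, each example's gain is either negligible or unimodal, so the length of the segment does not affect the estimation error. Step 3 applies only when $m$ is so large that a union bound is enough.

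## 4 Consequences

### 4.1 No Selection Principle Is Universal

Theorem 1(b) applies to each of the following, with hyperparameters that depend arbitrarily on $n$ and $\tilde L$:

- minimizing $\tilde L+\Omega$ for any data-independent regularizer $\Omega$, convex or not;
- sampling from a Gibbs posterior with any data-independent prior;
- minimizing any sharpness measure computed from $\tilde L$;
- full-batch optimization of any order, run for any number of steps;
- minimizing the exact expected test loss $\mathbb E[L\mid\tilde L]$ under the true prior.

Part (c) also covers tuning against a bounded number of finite-precision test scores. Theorem 2 covers full-batch GAM with its auxiliary minibatch. Methods that process many separate minibatches, including the usual implementations of SAM and GAM, fall outside these lower bounds.

### 4.2 The Failure Occurs for Quadratic Losses

In $\mathcal P_s$, substitute $\theta_h=v_h^2$ for a unit vector $v$. The loss becomes $v^TM_zv$, where $M_z$ is a finite diagonal matrix with $0\preceq M_z\preceq I$. Let $M$ and $\tilde M$ be the population and sample means of these matrices.

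This quadratic problem on the sphere is learnable at the rate $Cr(m)$ under every distribution (Lemma 7). Under the prior of Lemma 5, with $1\le n\le s$,

$$\lambda_{\min}(M)=0,\qquad \mathbb E\,\lambda_{\min}\big(\mathbb E[M\mid\tilde M]\big)\ge1-\frac2s .$$

Since $\mathbb E[M\mid\tilde M]\preceq I$, the expected test loss is nearly constant on the sphere for large $s$, although the actual test loss has a zero.

## 5 Discussion

Earlier counterexamples to ERM showed that a learner must choose carefully among the near-minimizers of the training loss. Theorem 1 shows that the training loss may not contain the information needed for that choice. The information is lost when the examples are averaged, before any optimization begins. A theory of generalization that covers all learnable problems must therefore use more than the average loss, for instance its variation across examples or minibatches.

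Three questions remain open here. We do not know whether a fixed number of arbitrarily large batches, such as two, suffices for every learnable problem. We do not know whether the separation holds for $\{0,1\}$-valued losses. Finally, our bound on the size of $\mathcal P_s$ is doubly exponential in a power of $s$, and smaller examples may exist.

## References

- *Generalization Aware Minimization.* The source paper.
- I. Amir, Y. Carmon, T. Koren, R. Livni. Never go full batch (in stochastic convex optimization). arXiv:2107.00469, 2021.
- G. Arzhantseva, E. Guentner, J. Špakula. Coarse non-amenability and coarse embeddings. *Geom. Funct. Anal.*, 2012.
- J. Asilis, S. Devic, S. Dughmi, V. Sharan, S.-H. Teng. Regularization and optimal multiclass learning. *COLT*, 2024.
- T. Burla, R. Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350, 2026.
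- A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.
- L. Dinh, R. Pascanu, S. Bengio, Y. Bengio. Sharp minima can generalize for deep nets. *ICML*, 2017.
- P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle*, 1963.
- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.
- P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.
- M. Jerrum, A. Sinclair. Approximating the permanent. *SIAM J. Comput.*, 1989.
- M. Schliserman, S. Vansover-Hager, T. Koren. Flat minima and generalization: insights from stochastic convex optimization. arXiv:2511.03548, 2025.
- S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.
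- N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. *NeurIPS*, 2011.
- V. Vapnik. *The Nature of Statistical Learning Theory.* Springer, 1995.
- K. Wen, Z. Li, T. Ma. Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. *NeurIPS*, 2023.

## A Proof of Theorem 1

We use two standard estimates. First, for $T$ fixed $[0,1]$-valued functions and $m$ independent examples, Hoeffding's lemma gives

$$\mathbb E\max_{j\le T}|\text{sample mean}_j-\text{mean}_j|\le\sqrt{\frac{\log(2T)}{2m}}. \tag{3}$$

Second, if $X$ is binomial with parameters $m$ and $p>0$, then $\mathbb E(X+1)^{-1}\le 1/((m+1)p)$. Jensen's inequality then gives

$$p\,\mathbb E\,r(X)\le\sqrt p\;r(m). \tag{4}$$

### A.1 The Graph

**Lemma 4.** *A graph and loads as in Section 3.2 exist, with at most $e^{4K^5}$ edges and at least one state.*

*Proof.* Let $N\le2^K$ be the number of labels, and set $\Delta=sN^2\le e^{2K}$. Erdős & Sachs (1963) prove that for $\Delta,g\ge3$ there is a simple $\Delta$-regular graph of girth at least $g$ on at most $\Delta^g$ vertices. Its bipartite double cover is $\Delta$-regular, has girth at least $g$, and has at most $\Delta^{g+1}\le e^{4K^5}$ edges.

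By König's theorem, the cover has a proper edge coloring with $\Delta$ colors. Index the colors by triples $(i,A,A')$, where $i\in[s]$ and $A,A'$ are labels. Every vertex has exactly one edge of each color.

Split each left vertex $v$ into slots $(v,i,A)$, where this slot receives the edges of colors $(i,A,\cdot)$. Split each right vertex $w$ into sites $(w,A')$, where this site has label $A'$ and receives the edges of colors $(\cdot,\cdot,A')$. Splitting vertices cannot decrease the girth. Each slot now has exactly one neighbor of each label.

The edges whose color has the form $(i,A,A)$ meet every slot once and every site $s$ times. Delete one of them, and let $\lambda$ record the remaining degrees at the sites. The remaining edges form a state. $\square$

### A.2 The Lower Bound for $\mathcal P_s$

For a state $x$, let $\mathcal D_x$ be the law of $(x,a)$ with $a$ uniform on $[K]$. By (2), the test gain under $\mathcal D_x$ is

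$$G_x(h)=\prod_u\frac{|h(u)\cap x(u)|}{|x(u)|}.$$

Thus $G_x(x)=1$. The factor at the hole of $x$ shows that

$$G_x(h)\le s/K=s^{-2}\quad\text{unless $h$ is a state with the same hole as $x$.} \tag{5}$$

**Lemma 5.** *Let $0\le n\le s$. Let $x$ be a uniformly random state, and draw $z_1,\dots,z_n$ independently from $\mathcal D_x$. If $\hat\theta$ is a randomized function of $\sum_iG(\cdot,z_i)$, then $\mathbb E\,G_x(\hat\theta)\le2/s$.*

*Proof.* The case $n=0$ follows from the case $n=1$, since a rule may ignore its input. So let $n\ge1$ and write $z_i=(x,a_i)$. The $a_i$ are distinct except with probability at most $n^2/(2K)\le1/(2s)$.

Condition on their being distinct. Then $S=\{a_1,\dots,a_n\}$ is a uniformly random label of size $n$, independent of $x$. Form $y$ from $x$ by joining the hole to its neighbor $w$ with label $S$. Only the factor at the hole in (2) depends on $i$. Therefore, for every $h$,

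$$\frac1n\sum_iG(h,z_i)=\prod_u\frac{|h(u)\cap y(u)|}{|y(u)|}.$$

The input of the rule is thus a function of $y$.

The edge set $y$ determines its defect $w$, and hence the label $S$. The pairs $(x,S)$ that produce $y$ are exactly those in which $x$ is $y$ with one edge at $w$ removed. There are $\lambda(w)+1\ge s$ such pairs. They are equally likely, and their holes are distinct. By (5),

$$\mathbb E[G_x(h)\mid y]\le s^{-1}+s^{-2}\qquad\text{for every }h.$$

By linearity, the same bound holds for $\hat\theta$. Adding the probability of a repeated element gives $\frac1{2s}+\frac1s+\frac1{s^2}\le\frac2s$. $\square$

### A.3 The Local Geometry

**Lemma 6.** *Let $h,h'$ be hypotheses and let $z=(x,a)$ be an example of $\mathcal P_s$.*

1. *(Decay.) If $m\ge1$ and $|h\triangle x|>2\lceil K\log(Km)\rceil$, then $G(h,z)\le m^{-1/2}$.*
2. *(Paths.) If $|h\triangle h'|<g$, then $h\triangle h'$ is a possibly empty path from the defect of $h$ to the defect of $h'$. For each $i$, toggling its first $i$ edges in $h$ gives a hypothesis $h_i$.*
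3. *(Monotonicity.) Suppose $h\triangle h'=\{e\}$, and $e\in h'$ if and only if $e\in x$. Then $G(h',z)\ge G(h,z)$.*
4. *(Unimodality.) If $|h\triangle h'|+|h\triangle x|<g$, then $G(h_i,z)$ is first nondecreasing and then nonincreasing along $[h,h']$.*

*Proof.* **Decay.** Write $\mathrm{vol}(h)=\prod_u|h(u)|$, and likewise for $z$. By (1), every state has the same volume

$$V=K\prod_w|\mathrm{label}(w)|^{\lambda(w)}.$$

Every other hypothesis has volume at most $V$, and $\mathrm{vol}(z)=V/K$.

For distinct nonempty $A,A'\subseteq[K]$, we have $|A\cap A'|^2/(|A||A'|)\le1-1/K$. So if $h(u)\ne z(u)$ at $d$ slots, then

$$G(h,z)^2=\frac{\mathrm{vol}(h)}{\mathrm{vol}(z)}\prod_u\frac{|h(u)\cap z(u)|^2}{|h(u)||z(u)|}\le Ke^{-d/K}.$$

Each slot meets at most two edges of $h\triangle x$, and $h(u)\ne x(u)$ at every slot that meets one. Also, $z$ and $x$ differ at only one slot. Hence $d\ge|h\triangle x|/2-1$. Since $d$ is an integer, the hypothesis gives $d\ge K\log(Km)$, and so $G(h,z)^2\le1/m$.

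**Paths.** Direct the edges of $h'\setminus h$ from slot to site, and those of $h\setminus h'$ from site to slot. By (1), the out-degree minus the in-degree at any vertex $v$ equals

$$\mathbf 1[v\text{ is the defect of }h]-\mathbf 1[v\text{ is the defect of }h'].$$

The directed edges therefore decompose into a path between the two defects and some cycles. There are fewer than $g$ edges, so there are no cycles. The same degree count, applied to the first $i$ edges, shows that $h_i$ satisfies (1) with its defect at the end of those edges.

**Monotonicity.** Only the factor of (2) at the slot $u$ of $e$ changes. If $e\notin h'$, then $u$ is the hole of $h'$, so $h'(u)=[K]$. If $e\in h'$, then $e\in x$, so $h'(u)=x(u)=z(u)$. In both cases the new factor equals 1.

**Unimodality.** The sets $h\triangle h'$ and $h\triangle x$ are paths from the same vertex. Their union has fewer than $g$ edges and so has no cycle. Their common edges therefore form an initial part of each, say of length $j$.

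For $i\le j$, the hypothesis $h_i$ agrees with $x$ on the $i$th edge of $h\triangle h'$. For $i>j$, the hypothesis $h_{i-1}$ does. Apply monotonicity to each step. $\square$

### A.4 The Upper Bound for $\mathcal P_s$

**Lemma 7.** *Algorithm 1 has excess risk at most $Cr(m)$ under every distribution, with $C$ independent of $s$.*

*Proof.* Fix $\mathcal D$ and write $G(h)$ for the test gain. Let $h^*$ maximize it, and put $\eta=m^{-1/2}$. Define

$$B=\{(x,a):|h^*\triangle x|\le R\}.$$

By decay, $G(h^*,z)\le\eta$ outside $B$. If $\mathcal D(B)\le2\eta$, then $G(h^*)\le3\eta$ and every output is good enough. So assume $\mathcal D(B)>2\eta$. We will use that a block misses a given set of mass at least $\eta$ with probability at most $(1-\eta)^m\le\eta$.

**Case $5R\ge g$.** With probability at least $1-\eta$, block 1 meets $B$, and then $h^*$ is a candidate.

Since $g=K^4$ and $K\ge8$, the inequality $5R\ge g$ implies $\log m\ge K^3/12$. In particular, $R\le CK\log m$. By Lemma 4, the number $T$ of candidates is at most $m(e^{4K^5}+1)^R$. Hence

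$$\log T\le CK^6\log m\le C\log^3m.$$

The candidates are independent of block 3, so (3) finishes this case.

**Case $5R<g$: some candidate is nearly optimal.** Each $z=(x,a)\in B$ defines a path $\pi(z)=h^*\triangle x$ starting at the defect of $h^*$. For a path $p$ starting at that vertex, let $B_p$ be the set of $z\in B$ for which $\pi(z)$ begins with $p$.

Choose a longest $p$ with $\mathcal D(B\setminus B_p)\le\eta$. Such a path exists because the empty path qualifies. Then $\mathcal D(B_p)>\eta$, so $B_p$ is nonempty, and $h^\circ=h^*\triangle p$ is a hypothesis by Lemma 6. Monotonicity gives $G(h^\circ,z)\ge G(h^*,z)$ on $B_p$. Therefore

$$G(h^\circ)\ge G(h^*)-2\eta.$$

We claim that $h^\circ$ is a candidate with probability at least $1-2\eta$. Except with probability $\eta$, block 1 meets $B_p$. Let $z=(x,a)$ be its first example in $B_p$. If $\pi(z)=p$, then $h^\circ=x$ and the claim holds.

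Otherwise, let $p'$ be $p$ extended by the next edge of $\pi(z)$. Maximality of $p$ gives $\mathcal D(B\setminus B_{p'})>\eta$. So, except with a further probability $\eta$, block 2 contains some $z'=(x',a')\in B\setminus B_{p'}$.

The paths $\pi(z)$ and $\pi(z')$ have at most $2R<g$ edges in total. They therefore share an initial part and are otherwise disjoint. This shared part does not contain $p'$, so it is contained in $p$. It follows that the path $x\triangle x'=\pi(z)\triangle\pi(z')$ begins by traversing $\pi(z)\setminus p$ backwards. Toggling these edges in $x$ gives $h^\circ$. Thus $h^\circ\in[x,x']$, and $|x\triangle x'|\le2R$. This proves the claim.

**Case $5R<g$: block 3 estimates all candidates.** Condition on blocks 1 and 2. The candidates lie on at most $2m^2$ segments, if we count single states as segments. Fix one of them, $[x,x']=(h_0,\dots,h_k)$, where $k\le2R$. Consider any example $z$, with state $x''$.

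- If $|x\triangle x''|\le3R$, then $G(h_i,z)$ is unimodal in $i$, because $5R<g$. Put $f_i(z)=\max_{j\le i}G(h_j,z)$ and $f'_i(z)=f_i(z)-G(h_i,z)$.
- Otherwise $|h_i\triangle x''|>R$ for all $i$, so $G(h_i,z)\le\eta$. Put $f_i(z)=f'_i(z)=0$.

Both $f_i$ and $f_i'$ take values in $[0,1]$ and are nondecreasing in $i$. Moreover,

$$0\le G(h_i,z)-f_i(z)+f'_i(z)\le\eta.$$

Split the indices into at most $\sqrt m+1$ intervals, on each of which $\mathbb Ef_i$ varies by at most $\eta$. Since $f_i$ is nondecreasing in $i$, its sampling error is at most $\eta$ plus the larger sampling error at the two ends of its interval. Treat $f'$ in the same way.

The largest sampling error over all candidates is then at most $3\eta$ plus twice the largest sampling error of $Cm^{5/2}$ fixed functions. By (3), its expectation is at most $Cr(m)$. The selected candidate loses at most twice this error relative to the best candidate. $\square$

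By discarding up to two examples, we obtain excess risk $Cr(m)$ from $m$ examples in total. For $m<3$ this bound is trivial.

### A.5 Assembling the Problem

The *disjoint union* of countably many problems has all their hypotheses and all their examples. The gain is zero whenever the hypothesis and the example come from different parts.

**Lemma 8.** *Suppose that each part has, for every $m$, a learner with excess risk at most $C_0r(m)$ under every distribution. Then so does the disjoint union, with a constant that depends only on $C_0$.*

*Proof.* We may assume $C_0\ge2$, so that $C_0r(0)\ge1$. It is enough to treat $2m$ examples with $m\ge1$. For each part that occurs among the first $m$ examples, run its learner on those that belong to it. This gives at most $m$ candidates. Select among them using the last $m$ examples.

Fix a hypothesis $h^*$. Let $p$ be the mass of its part, and let $X$ be the number of the first $m$ examples in that part. Given $X\ge1$, the candidate from that part has expected gain at least $G(h^*)-pC_0r(X)$. If $X=0$, every candidate satisfies this bound, because $G(h^*)\le p$.

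By (4), the best candidate has expected gain at least $G(h^*)-C_0r(m)$. By (3), selection costs at most $Cr(m)$. $\square$

*Proof of Theorem 1.* Let $\mathcal P$ be the disjoint union of the $\mathcal P_s$. Lemmas 7 and 8 give (a).

For (b), choose $s\ge\max(n,2,2/\varepsilon)$. Use the distributions $\mathcal D_x$, with $x$ a uniformly random state of $\mathcal P_s$. Each has $L(x)=0$, and hypotheses from other parts have zero training and test gain. Apply Lemma 5 to the rule that minimizes $\mathbb E[L\mid\tilde L]$.

For (c), simulate the rule while answering 1 to every query. In this simulation, each query point and the output are randomized functions of $\tilde L$. By Lemma 5, each has expected test gain at most $2/s$.

By Markov's inequality, all $q$ query points have test gain below $2^{-t-1}$, except with probability at most $q2^{t+2}/s$. In that event every rounded answer really is 1, so the simulation coincides with the actual run. The actual output therefore has expected gain at most $(2+q2^{t+2})/s$. This is at most $\varepsilon$ for large $s$. $\square$

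## B Proof of Theorem 2

For $J\ge1$, define a problem $\mathcal P^{(J)}$ from $\mathcal P$. Its hypotheses are tuples $(h_1,\dots,h_J)$, its examples are pairs $(j,z)$ with $j\in[J]$, and its gain is $J^{-1/2}G(h_j,z)$. Let $\mathcal P^+$ be the disjoint union of these problems.

**Upper bound.** In $\mathcal P^{(J)}$, learn each coordinate from the examples with that index. Suppose index $j$ has probability $p_j$. By Theorem 1(a), inequality (4) and Cauchy–Schwarz, the excess risk is at most

$$J^{-1/2}\sum_jC\sqrt{p_j}\,r(m)\le Cr(m).$$

Lemma 8 extends this bound to $\mathcal P^+$.

**Lower bound.** Set $J=2(b+1)$ and $s=\max(n,4)$. Draw independent uniform states $x_1,\dots,x_J$ of $\mathcal P_s$. An example consists of a uniform index $j$ and a draw from $\mathcal D_{x_j}$. The optimal test gain is $J^{-1/2}$.

Condition on the indices of all the examples. At least $J-b\ge J/2$ indices do not occur among the visible examples. Fix such an index $j$, and condition also on the states and examples belonging to all other indices. The state $x_j$ is still uniform, and the input of the rule is now a function of

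$$\sum_{i:\,j_i=j}G(\cdot,z_i).$$

This sum has at most $s$ terms. By Lemma 5, the $j$th coordinate of the output has expected $G_{x_j}$-gain at most $2/s\le1/2$. Any weight that the output places on other parts contributes zero gain.

The excess risk, averaged over the states, is therefore at least

$$J^{-1/2}\cdot\frac12\cdot\frac12=\frac1{4\sqrt{2(b+1)}}\ge\frac1{6\sqrt{b+1}}.$$

Some choice of the states attains at least this average. $\square$

## C Proof of Proposition 3

For each possible training loss of $n$ examples, fix one $n$-tuple of examples that produces it. Given a batch loss $\tilde L$, let $z'$ be a uniformly random entry of the corresponding tuple. Then $\mathbb E[\ell(\theta,z')\mid\tilde L]=\tilde L(\theta)$, so

$$\mathbb E\,\ell(\theta,z')=L(\theta)\qquad\text{for every }\theta.$$

The law $\mathcal D'$ of $z'$ may differ from $\mathcal D$, but it has the same test loss. The $k$ batches give $k$ independent draws from $\mathcal D'$. Run the given learner on these draws. Its guarantee holds under every distribution, and in particular under $\mathcal D'$. $\square$

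## D Justification of the Setting

**The hard distribution depends on $n$.** This is unavoidable when $\mathcal H$ is countable. By (3), minimizing $\tilde L$ over the first $n$ hypotheses is consistent under each fixed distribution. Learnability requires a rate that is uniform over distributions, and Theorem 1 rules out any such rate for landscape rules.

**The hypothesis class is infinite.** This is necessary for a single problem to defeat every sample size. On a finite class, (3) gives ERM excess risk at most $\sqrt{2\log(2|\mathcal H|)/n}$. For each fixed $n$ and $\varepsilon$, our lower bound uses only one finite problem $\mathcal P_s$.

**The geometry is not Euclidean.** For uniformly Lipschitz convex losses on a bounded convex subset of a Hilbert space, regularized ERM learns (Shalev-Shwartz et al., 2010). A convex counterexample must therefore lie outside that class.
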